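# Limits of the common-cause resolution of Simpson's paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hovhannisyan and Allahverdyan showed that a binary common cause resolves Simpson's paradox for binary variables: in both states of the cause, the association has the sign seen in the strata. We determine how far this extends to arbitrary finite alphabets and other criteria of association. We assume that the criterion is continuous, changes sign under a relabeling such as the exchange of treatment and control, and does not vanish on an open set. Then the resolution holds if and only if the criterion, wherever it is nonzero, has the sign of a quadratic form in the probabilities. Among continuous rank criteria that extend the usual comparison for $2\times2$ tables, only the sign of Kendall's tau remains. Explicit examples show that Spearman's rho fails, and that after adjustment for one binary covariate both states of the cause can contradict both strata. For a Gaussian vector with a scalar lurking variable and a scalar cause, the analogous assumptions leave exactly the signs of linear combinations of covariance minors. The scale-free ones are those of partial correlations.

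**Impact Statement.** A simple hidden cause can justify trusting stratified data over aggregated data, even when the cause is never observed. This paper shows that the justification depends on the statistic. It covers covariances, Kendall's tau and the Mann–Whitney comparison. It does not cover Spearman's rho or covariate-adjusted risk differences.

## I. Introduction

In Simpson's paradox [2], two variables $A_1$ and $A_2$ are associated in one direction within every stratum of a lurking variable $B$, and in the opposite direction when $B$ is ignored. These are the fine-grained and the aggregated options of the paradox. The data alone do not say which one a decision should follow.

Ref. [1] approaches this choice through the common cause principle [3]. It assumes a hidden variable $C$ that makes $A=(A_1,A_2)$ independent of $B$, and judges the association conditionally on $C$. If all four variables are binary, every such $C$ supports the fine-grained option. The same holds for four scalar Gaussian variables. Ref. [1] also observes that both statements can fail for larger causes.

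Here we keep the cause minimal and enlarge $A$. Outcomes and doses often have several levels, and analyses often include covariates. Then there are many inequivalent criteria of association, and we ask for which of them the resolution survives.

We give a complete answer for continuous criteria that change sign under an involutive relabeling and have no open set of ties. A binary cause resolves the paradox exactly for those that have, away from ties, the sign of a quadratic form (Theorem 1). Sufficiency is elementary. The contribution is necessity: a counterexample exists for *every* other criterion in this class, with no smoothness or algebraic form assumed. Theorem 2 is the Gaussian counterpart.

Section II formulates the problem and reviews earlier work. Section III proves Theorem 1 and derives a characterization of Kendall's tau. Sections IV and V give examples, and section VI treats Gaussian variables. Technical lemmas are proved in the appendices.

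## II. Formulation of the problem and previous works

### A. Criteria of association

Let $A$ take finitely many values, at least three. It may combine an outcome $A_1$, a treatment $A_2$ and observed covariates. Let $\Omega$ be the set of strictly positive distributions of $A$. Fix a permutation $\sigma\ne\mathrm{id}$ of the values of $A$ with $\sigma^2=\mathrm{id}$. Typically $\sigma$ exchanges treatment and control, or reverses the order of the values of $A_2$.

A *criterion* is a continuous function $\varphi:\Omega\to\mathbb R$ such that

1. $\operatorname{sign}\varphi(\sigma P)=-\operatorname{sign}\varphi(P)$;
2. the set of ties $\{\varphi=0\}$ has no interior points.

Write $P$, $P_b$, $P_c$ for the unconditional distribution of $A$ and its distributions given $B=b$ and $C=c$. All are taken in $\Omega$. Simpson's paradox means

$$\varphi(P)\,\varphi(P_b)<0\quad\text{for all }b.\tag{1}$$

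A common cause is a variable $C$ with

$$p(A,B|C)=p(A|C)\,p(B|C).\tag{2}$$

We call $\varphi$ *resolvable* if, whenever (1, 2) hold with binary $B$ and $C$, neither state of $C$ supports the aggregated option. That is, $\varphi(P_c)\varphi(P)\le0$ for both states $c$. Theorem 1 of [1] implies that $p_{11}p_{22}-p_{12}p_{21}$ is resolvable on $2\times2$ tables.

### B. Previous works

*1) Changing the criterion.* Barigelli and Scozzafava [4] and Rudas [5] proposed criteria that are linear in the probabilities. They exclude the paradox altogether. Ref. [6] reviews the paradox for other measures of dependence. Our question concerns criteria that may admit the paradox.

*2) Mismeasured confounders.* Under (2), $B$ is a nondifferential proxy of $C$. Refs. [7]–[10] give conditions, mostly of monotonicity type, under which adjusting for a proxy reduces bias, as well as counterexamples. They fix the effect measure, whereas we classify the measures.

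*3) Measures of concordance.* Koike and Tsunekawa [11] characterize the measures that are quadratic in the copula. There the degree is an assumption and the margins are fixed. Here the degree is the conclusion, and mixing changes the margins.

*4) Geometry.* The closest geometric results are those of Marchaud [12] and Bisztriczky [13], who identify saddle-shaped hypersurfaces of order two in projective space as quadrics. For symmetric matrices, the related result is that completely exceptional equations are of Monge–Ampère type [14], [15]. These works assume a hypersurface in the whole projective space, or differentiability. We have only the signs of a continuous function on a convex domain, and our proofs do not use these results.

## III. Binary common causes and quadratic criteria

### A. The main result

We say that points on a line *alternate* if, taken in order, they have strictly alternating signs.

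**Lemma 1:** A criterion is resolvable if and only if no four collinear points of $\Omega$ alternate.

*Proof.* By (2), the strata lie on the segment $[P_c,P_{\bar c}]$, and $P$ lies between them. A state with the sign of $P$, together with the two strata and $P$, gives four alternating points.

Conversely, call four alternating points $P_c,P_b,P,P_{\bar b}$, in this order, and take $P_{\bar c}$ slightly beyond $P_{\bar b}$. Let $p(B)$ be the barycentric coordinates of $P$ between the strata. Let $p(C|B)$ be those of the strata between $P_c$ and $P_{\bar c}$. Then $p(B)p(C|B)P_C(A)$ satisfies (1, 2), and $c$ supports the aggregated option. ∎

**Theorem 1:** A criterion $\varphi$ is resolvable if and only if there is a quadratic form $Q$ with

$$\varphi(P)\,Q(P)>0\quad\text{whenever }\varphi(P)\ne0.\tag{3}$$

If $\varphi$ has the sign of $Q$ everywhere, then both states of every binary cause have strictly the fine-grained sign, for any finite number of strata.

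Sufficiency follows because $Q$ has degree at most two on a line, so it cannot alternate at four points. Under (1) there are strata on both sides of $P$. Both roots of $Q$ lie between them, which proves the last statement. Taking $Q=p_{11}p_{22}-p_{12}p_{21}$ recovers Theorem 1 of [1].

Condition 1 cannot be dropped, since no function with a convex positivity set has four alternating points. The idea for necessity is to split $P$ into its even and odd parts under $\sigma$. The sign of $\varphi$ will turn out to be that of a linear form in the odd part, with coefficients affine in the even part.

### B. Auxiliary statements

The following lemmas also serve in section VI. They are proved in Appendix A.

**Lemma 2:** Let $H_+$ and $H_-$ be disjoint open sets whose union is dense in an open convex set. If no three collinear points alternate between them, then some affine function is positive on $H_+$ and negative on $H_-$.

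Let $U$ be an open convex set of dimension $N\ge1$. A *sign field* on $U\times\mathbb R^m$ is a pair of disjoint open sets $W_\pm$ that have dense union and are exchanged by $(S,D)\mapsto(S,-D)$. Points of $W_\pm$ have sign $\pm$. The field is *flat* if no slice $\{S\}\times\mathbb R^m$ contains three alternating collinear points. Let $U_1$ be the set of $S$ in whose slice $W_+\cup W_-$ is dense.

**Lemma 3:** For a flat sign field, $U\setminus U_1$ is meagre. For each $S\in U_1$ there is a unique unit vector $g(S)$ with $g(S)\cdot D>0$ for all $(S,D)\in W_+$, and $g$ is continuous on $U_1$. Given finitely many $S_i\in U_1$ and $D_i$ with $g(S_i)\cdot D_i\ne0$, there is one $\delta$ such that every $(S_i,D_i+\delta)$ has the sign of $g(S_i)\cdot D_i$.

For a basis $v_1,\dots,v_N$, a *grid* is a set $U\cap(S_0+\sum_k\mathbb Qv_k)$ contained in $U_1$. By Baire's theorem, grids exist and can be chosen to avoid the zeros of any given nonzero polynomial. A *grid line* passes through a grid point in a direction $v_k$.

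For a line $S_t=S+tv$, put $T=\{t:S_t\in U_1\}$. The line is *regular* if $T$ is dense in the nonempty interval $\{t:S_t\in U\}$. Grid lines are regular. We call $g$ *fractional* on a regular line if

$$g(S_t)=f(t)\,(g_0+tg_1),\qquad t\in T,\tag{4}$$

for a scalar function $f$ and fixed vectors $g_0,g_1$.

**Lemma 4:** Let the field be flat, and let $S^*\in U_1$ and $w_1,\dots,w_N$ satisfy $w_k\cdot g(S^*)\ne0$. Suppose that, for each $k$, $g$ is fractional on every regular line of direction $v_k$ on which $w_k\cdot g\not\equiv0$.

(a) There is a polynomial map $G\not\equiv0$, whose components have no nonconstant common factor, such that $G\wedge g=0$ on $U_1$.

(b) For each direction $v$ there is a nonzero polynomial $r$ with the following property. If $r(S)\ne0$ and (4) holds on the regular line $S+tv$, then $g_0+tg_1=\pi(t)G(S_t)$ for a polynomial $\pi\ne0$. In particular, $G$ is affine on that line.

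**Lemma 5:** Let a polynomial map $G$ be affine along each $v_k$. Suppose that $G\neq0$ and $g=hG/|G|$ on a grid, where $h=\pm1$ is constant along each grid line. Then, after possibly replacing $G$ by $-G$, the polynomial $G(S)\cdot D$ is positive on $W_+$ and negative on $W_-$.

We also use three elementary facts.

- A space of functions of dimension at least $k$ contains a function that alternates at $k$ points, because $k$ of the evaluation functionals are independent.
- A sequence of signs with at most $k$ changes is taken, at any given increasing points, by a polynomial of degree at most $k$.
- On a regular line, a nonzero continuous function $f$ on $T$ has infinite support. Hence $f,tf,t^2f,\dots$ are linearly independent.

### C. Proof of necessity

*Step 1: the sign field.* Write $P=S+D$, with $S=(P+\sigma P)/2$ and $D=(P-\sigma P)/2$. Then $S$ ranges over the set $U$ of $\sigma$-invariant points of $\Omega$, and $D$ lies in the space $\{\sigma D=-D\}\cong\mathbb R^m$.

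The function $\varphi(S+tD)$ cannot have opposite signs at $0<t_1<t_2$. Otherwise, by condition 1, it would alternate at $-t_2,-t_1,t_1,t_2$. So the open sets

$$W_\pm=\{(S,D):\ S+tD\in\Omega\ \text{ and }\ \pm\varphi(S+tD)>0\ \text{ for some }t>0\}$$

are disjoint. By conditions 1 and 2 they form a sign field, and its signs are invariant under positive scaling of $D$.

No four collinear points of $U\times\mathbb R^m$ alternate. Indeed, scaling all four $D$'s by a small factor moves the points into $\Omega$ and keeps them collinear. A small common translation then avoids ties, contradicting Lemma 1.

*Step 2: flatness.* Suppose that in one slice $D_1,D_3$ are positive and $D_2=\alpha D_1+\beta D_3$ is negative, with $\alpha,\beta>0$. The opposite pattern reduces to this one under $D\mapsto-D$. For small $\eta>0$, the vector $-D_1+\eta D_3$ is negative.

The plane vectors $(1,0),(\alpha,\beta),(0,1),(-1,\eta)$ have positive multiples that lie on a line in this order. Their images under $(x,y)\mapsto xD_1+yD_3$ are four alternating collinear points. Hence the field is flat.

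Lemma 3 and Step 1 now give, for every line $S_t$ and all $D_0,D_1$:

$$g(S_t)\cdot(D_0+tD_1)\ \text{ does not alternate at four points of }T.\tag{5}$$

*Step 3: an affine normal vector.* On a regular line, let $V$ be the span of the components of $g(S_t)$. By (5), $\dim(V+tV)\le3$.

If $\dim V=3$, then $tV\subset V$, so $V$ contains four independent functions $f,tf,t^2f,t^3f$. This is impossible. If $\dim V=2$, then $V\cap tV\ne0$, so $V=\operatorname{span}(f,tf)$ for some $f$. If $\dim V=1$, then $V=\operatorname{span}(f)$. Thus (4) holds on every regular line.

Apply Lemma 4 with any basis, any $S^*\in U_1$ and $w_k=g(S^*)$. For each $v$, extend $v$ to a basis and choose a grid that avoids $r=0$. Part (b) gives $\partial_v^2G=0$ on this grid, and hence everywhere. So $G$ is affine.

*Step 4: the sign, for nonconstant $G$.* Choose a basis with $\partial_{v_k}G\ne0$ for all $k$. The polynomial $G\wedge\partial_{v_k}G$ is nonzero, since otherwise the components of $G$ would share a nonconstant affine factor. Choose a grid on which $G$ and $\partial_{v_k}G$ are independent for all $k$, and write $g=hG/|G|$ there.

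On a grid line, $G(S_t)\cdot(D_0+tD_1)$ ranges over all polynomials of degree at most two. Suppose $h(t_2)\ne h(t_3)$ with $t_2<t_3$, and take grid parameters $t_1<t_2$ and $t_4>t_3$. The sequence $(-1)^ih(t_i)$ has at most two sign changes, so one of these polynomials takes its signs. This contradicts (5). Hence $h$ is constant along grid lines, and Lemma 5 applies.

*Step 5: the sign, for constant $G$.* Now $g=hG/|G|$ on all of $U_1$. Define the open sets

$$H_\pm=\{S:\ (S,D)\in W_+\text{ for some }D\text{ with }\pm G\cdot D>0\}.$$

Each point of $U_1$ lies in exactly one of them, according to the sign of $h$. As $U_1$ is dense, they are disjoint and have dense union.

Suppose three collinear points alternate between them. Add a fourth point further along the line, and translate all four slightly into $U_1$. Then $(-1)^ih(t_i)$ has at most one sign change. Some function $G\cdot(D_0+tD_1)$ takes these signs, again contradicting (5). By Lemma 2, $h$ is the sign of an affine function $\ell$ on $U_1$. So Lemma 5 applies to $\ell G$.

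In both cases we obtain a polynomial of degree at most two in $P$ that has the sign of $\varphi$ away from ties. Homogenizing it with $\sum_aP(a)=1$ gives (3). ∎

### D. Rank criteria

Let $A_1$ and $A_2$ be ordinal, and write $P=(p_{ij})$ as an $I\times J$ table. Kendall's tau is the quadratic form

$$\tau=2\sum_{i<i',\,j<j'}\Delta_{ii'jj'},\qquad \Delta_{ii'jj'}=p_{ij}p_{i'j'}-p_{ij'}p_{i'j}.$$

A *rank criterion* is a family of criteria, one for each $I,J\ge2$, with $\sigma$ reversing the columns. We require that

- it extends continuously to tables with zero entries;
- its sign is unchanged when an empty row or column is inserted;
- on $2\times2$ tables it has the sign of the determinant.

**Corollary 1:** A rank criterion is resolvable for all $I,J$ if and only if it has the sign of $\tau$ at every strictly positive table where it is nonzero.

*Proof.* Only necessity needs proof. Let $Q$ be the form (3) for a given size. By continuity, $\varphi Q\ge0$ also on tables with zero entries.

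Consider the tables supported on a $2\times2$ block. There $Q\ge0$ where $\Delta>0$, and $Q\le0$ where $\Delta<0$. So $Q$ vanishes on the positive rank-one tables of the block, and restricts to $w\Delta$ with $w\ge0$. Any two cells lie in a common block, whence

$$Q=\sum w_{ii'jj'}\Delta_{ii'jj'},\qquad w_{ii'jj'}\ge0.$$

Suppose that some block has weight zero, and let $e$ be a cell outside it. Adding mass $t$ at $e$ to a table $P$ on the block gives $Q=t\,\partial_eQ(P)$. If $\Delta(P)\ne0$ and $t$ is small, the perturbed table, normalized, has the $\varphi$-sign of $\Delta(P)$. Thus the linear function $\partial_eQ$ also vanishes on the positive rank-one tables of the block, and so on the whole block.

Therefore no monomial of $Q$ joins the block to an outside cell. Every block that shares a cell with it then has weight zero. Iterating gives $Q=0$, contradicting condition 2. So all weights are positive.

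Now let $Q_3$ be the form for size $3\times J$. Let $Q'$ be the restriction of the form for size $I\times J$, $I\ge4$, to rows $i<k<l$. Then $Q_3Q'\ge0$ on positive tables. At the uniform table, $Q_3=0$ and $\partial Q_3/\partial p_{11}>0$. So $Q'$ vanishes on a smooth piece of the hypersurface $Q_3=0$. Since $Q_3$ has rank at least four, it is irreducible, and $Q'$ is a multiple of it.

For two fixed columns, it follows that $w_{ik}:w_{il}:w_{kl}=1:x:y$, with $x,y>0$ independent of $I$ and of the three rows. Using rows $1,\dots,4$,

$$xw_{12}=w_{14}=xw_{13}=x^2w_{12},\qquad yw_{13}=w_{34}=yw_{23}=y^2w_{12}.$$

Hence $x=y=1$, and the weights do not depend on the rows. The same argument applies to the columns, so $Q$ is a positive multiple of $\tau$. ∎

The proof also works for families defined only for $J=2$. There $\tau$ has the sign of the Mann–Whitney comparison, which is thus the only resolvable two-sample rank criterion, up to ties.

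### E. Non-binary causes

No criterion that admits the paradox can tolerate a third state, even when the cause is minimal. Start from (1) with binary $B$. Choose $R$ close to $P$ and off the line through the strata. Add a third stratum with probability $\eta$ and distribution $(1-\eta)P_b+\eta R$.

For small $\eta>0$ the paradox persists. The three strata are not collinear, so no binary cause exists. The ternary cause with states $P_b,P_{\bar b},R$ is therefore minimal, and its last state supports the aggregated option.

## IV. Example: Spearman's rho

Spearman's coefficient with mid-ranks has the sign of

$$\rho=\sum_{ij}p_{ij}u_iu'_j,\qquad u_i=\Pr(A_1<i)-\Pr(A_1>i),$$

where $u'_j$ is defined likewise for $A_2$. Let both variables take the values $\pm1,\pm2,\pm3$. Define the cause as follows.

- $P_c$ gives mass $1/6$ to each of $\pm(3,1)$ and $1/3$ to each of $\pm(2,-1)$.
- $P_{\bar c}$ gives mass $1/6$ to each of $\pm(-1,3)$ and $1/3$ to each of $\pm(1,2)$.

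For the mixture $sP_c+tP_{\bar c}$ with $s=1-t$, we have $u_{-i}=-u_i$ and

$$6(u_1,u_2,u_3)=(3t,\ 6t+2s,\ 6t+5s).$$

The scores $u'$ follow by exchanging $s$ and $t$. Therefore

$$36\rho=s^3-6s^2t+6st^2-t^3=(1-2t)\,[1-7t(1-t)].$$

Take $p(b)=1/2$, $p(\bar c|b)=0.1$ and $p(\bar c|\bar b)=0.7$:

| Conditioning | $c$ | $b$ | none | $\bar b$ | $\bar c$ |
|---|---|---|---|---|---|
| $t$ | 0 | 0.1 | 0.4 | 0.7 | 1 |
| $36\rho$ | 1 | 0.296 | −0.136 | 0.188 | −1 |

The paradox holds, and $\bar c$ supports the aggregated option. The signs persist when small masses are added to the empty cells. This is the worst possible pattern for Spearman's rho: since $\rho$ is cubic, at least one state always keeps the fine-grained sign.

## V. Example: adjusting for one binary covariate

Let $A=(A_1,A_2,Z)$ consist of three binary variables, and use the standardized risk difference

$$\varphi=\sum_Zp(Z)\,[\,p(a_1|a_2,Z)-p(a_1|\bar a_2,Z)\,].$$

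Let $C$ and $Z$ be independent fair coins. Let $B$ depend only on $C$, with $p(b|c)=p(\bar b|\bar c)=0.9$. The remaining probabilities are:

| $Z,C$ | $p(a_2\mid Z,C)$ | $p(a_1\mid a_2,Z,C)$ | $p(a_1\mid\bar a_2,Z,C)$ |
|---|---|---|---|
| $z,c$ | 0.90 | 0.73 | 0.75 |
| $z,\bar c$ | 0.10 | 0.23 | 0.25 |
| $\bar z,c$ | 0.75 | 0.08 | 0.10 |
| $\bar z,\bar c$ | 0.25 | 0.88 | 0.90 |

The risk difference is $-0.02$ in every row. When $C$ and $B$ are ignored, the differences at $z$ and $\bar z$ are $0.38$ and $-0.42$. Within either stratum of $B$ they are $\frac{10}{41}-0.02$ and $-\frac{6}{35}-0.02$. Hence

$$\varphi(P_c)=\varphi(P_{\bar c})=\varphi(P)=-0.02,\qquad \varphi(P_b)=\varphi(P_{\bar b})=\tfrac{52}{1435}-0.02>0.016.$$

All variables are binary, and the effect given $C$ is constant. Yet the aggregated value is exactly right, while both strata have the wrong sign. The mechanism is that $C$ confounds in opposite directions at the two levels of $Z$.

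## VI. Gaussian variables

### A. Formulation

Let $A=(A_1,\dots,A_n)$, $n\ge2$, be Gaussian with covariance $\Sigma$. A criterion is now a continuous function of positive definite $\Sigma$ that satisfies conditions 1 and 2, with $\sigma$ the map $A_2\mapsto-A_2$.

Let $B$ and the cause $X$ be scalars, with $(A,B,X)$ jointly Gaussian and nondegenerate, and with $A$ independent of $B$ given $X$. Normalize $\operatorname{Var}X=1$, and put $\kappa=\operatorname{Cov}(A,X)$ and $\epsilon=\operatorname{corr}^2(B,X)<1$. The conditional covariances of $A$ are

$$\Sigma_B=\Sigma-\epsilon\kappa\kappa^{\rm T},\qquad\Sigma_X=\Sigma-\kappa\kappa^{\rm T}.$$

We call $\varphi$ resolvable if $\varphi(\Sigma)\varphi(\Sigma_B)<0$ always implies $\varphi(\Sigma)\varphi(\Sigma_X)\le0$.

Any three distinct positive definite points on a line of rank-one direction arise in this way, with $A=\kappa X+\text{noise}$ and $B=X+\text{noise}$. So $\varphi$ is resolvable exactly when no three points on such a line alternate. Every minor of $\Sigma$ is affine on these lines, so linear combinations of minors have this property.

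### B. General solution

Let $\varphi$ be resolvable. Write $\Sigma=(\lambda,D,S)$, where $\lambda=\operatorname{Var}A_2$, the vector $D$ holds the covariances of $A_2$ with the other variables, and $S$ is their covariance matrix. The rank-one lines are

$$(\lambda+tu^2,\ D+tuw,\ S+tww^{\rm T}).$$

*Step 1: the sign does not depend on $\lambda$.* Suppose that $\Sigma=(\lambda,D,S)$ and $(\lambda+t_0,D,S)$ have opposite signs, with $t_0>0$. Put $\kappa=(u,w)=(1,-D/t)$ with $t>t_0$ large. Then $\Sigma+t_0\kappa\kappa^{\rm T}$ still has the sign opposite to that of $\Sigma$.

The point $\Sigma+t\kappa\kappa^{\rm T}$ has $D=0$, so it is fixed by $\sigma$. Every neighborhood of it therefore contains both signs. A small common translation makes the three points alternate, a contradiction.

Thus the projections $W_\pm$ of $\{\pm\varphi>0\}$ to $(S,D)$ form a sign field on $U\times\mathbb R^{n-1}$, where $U$ is the positive definite cone.

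No three points of a line $(S+tww^{\rm T},D+tuw)$ alternate. Otherwise we could lift them with a large $\lambda$ and translate slightly to avoid ties. Taking $w=\eta\delta$ and $u=1/\eta$ with $\eta\to0$, and using that $W_\pm$ are open, shows that the field is flat. By Lemma 3, on $S_t=S+tww^{\rm T}$ and for all $D_0,u$:

$$g(S_t)\cdot(D_0+tuw)\ \text{ does not alternate at three points of }T.\tag{6}$$

*Step 2: the normal vector.* On a regular line of direction $ww^{\rm T}$, put $f=w\cdot g$. By (6), the components of $g$ together with $tf$ span at most two dimensions. If $f\not\equiv0$, this span is $\operatorname{span}(f,tf)$. Then (4) holds with $w\cdot(g_0+tg_1)=1$.

Fix $S^*\in U_1$. The vectors $w$ with $w\cdot g(S^*)\ne0$ are dense, so they supply a basis $v_k=w_kw_k^{\rm T}$. Lemma 4 yields $G$.

Take any $w$ with $w\cdot G\not\equiv0$. Extend $ww^{\rm T}$ to a basis, and choose a grid avoiding the zeros of $r$ and of $w\cdot G$. On its lines of direction $ww^{\rm T}$, Lemma 4(b) shows that $G$ is affine and that $\pi(t)\,w\cdot G(S_t)=1$. So $w\cdot G$ is constant on them.

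These two properties are polynomial identities in $(S,w)$, and therefore hold for all $S$ and $w$. Consequently

$$F(\Sigma)=G(S)\cdot D$$

is affine on every rank-one line. By Appendix B, it is a linear combination of minors.

*Step 3: the sign.* Choose a grid for the basis $w_kw_k^{\rm T}$ on which all $w_k\cdot G\ne0$. On a grid line, $G(S_t)\cdot(\alpha+tu)w_k$ ranges over all affine functions of $t$. If $h(t_1)\ne h(t_2)$ with $t_1<t_2$, add a grid parameter $t_3>t_2$. Then $(-1)^ih(t_i)$ has at most one sign change, which contradicts (6). By Lemma 5, we may assume that $F$ has the sign of $\varphi$ away from ties.

### C. Scale-free criteria

Call $\varphi$ *scale-free* if, for every invertible $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)$,

$$\operatorname{sign}\varphi(\Theta\Sigma\Theta)=\operatorname{sign}(\theta_1\theta_2)\operatorname{sign}\varphi(\Sigma).$$

Write $F(\Theta\Sigma\Theta)=G_\Theta(S)\cdot D$. The components of $G_\Theta$ again have no common factor. For a scale-free criterion, $G_\Theta$ is parallel to $g$ on $U_1$, and hence to $G$. Thus $G_\Theta=\chi(\Theta)G$, where the constant $\chi(\Theta)$ has the sign of $\theta_1\theta_2$.

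The minor with row set $\mathcal I$ and column set $\mathcal J$ scales by $\prod_i\theta_i^{e_i}$, where $e_i=1_{\mathcal I}(i)+1_{\mathcal J}(i)$. So $F$ is a combination of minors with one common exponent vector $e$. The sign of $\chi$ forces $e_1=e_2=1$ and $e_i\in\{0,2\}$ otherwise.

Since $|\mathcal I|=|\mathcal J|$, the two sets are $\{1\}\cup K$ and $\{2\}\cup K$, with $K=\{i:e_i=2\}$. This minor equals $\det\Sigma_{KK}\operatorname{Cov}(A_1,A_2|A_K)$. We have proved the following.

**Theorem 2:** For scalar Gaussian $B$ and $X$, a criterion is resolvable if and only if, wherever it is nonzero, it has the sign of a fixed linear combination of minors of $\Sigma$. For a scale-free criterion this combination can be taken to be $\pm\det\Sigma_{KK}\operatorname{Cov}(A_1,A_2|A_K)$, for one fixed, possibly empty, set $K\subset\{3,\dots,n\}$.

Theorem 2 of [1] concerns $n=2$ and $K=\emptyset$. In contrast to section V, adjustment for covariates preserves the Gaussian resolution.

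## VII. Conclusion

For continuous criteria that are odd under relabeling and have no open set of ties, we have found the exact range of the resolution proposed in [1]. It consists of the quadratic sign rules for a binary cause, and of the combinations of minors for a scalar Gaussian cause and lurking variable. Rank invariance singles out Kendall's tau in the first family, and scale invariance singles out partial correlations in the second.

For each remaining criterion, our theorems give some data for which the resolution fails. They do not say how often this happens. It also remains open which criteria share the weaker guarantee of Spearman's rho, that at least one state of a binary cause agrees with the strata.

## Appendix A. Proofs of Lemmas 2–5

*Lemma 2.* If one set is empty, take a constant. Otherwise, let $z$ lie between $x,y\in H_+$. For all small $\delta$ we have $x+\delta,y+\delta\in H_+$, so $z+\delta\notin H_-$. By density, $z\in\overline{H_+}$. Thus $\overline{H_+}$ is convex, and so is $\overline{H_-}$.

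Their interiors are disjoint, since a common open subset would contain a point of $H_+\cap\overline{H_-}=\emptyset$. A hyperplane separates these interiors. ∎

*Lemma 3.* For each rational ball in $\mathbb R^m$, the set of $S$ whose slice has a signed point in that ball is open and dense. The set $U_1$ is the intersection of these sets.

For $S\in U_1$, Lemma 2 gives an affine function $\ell$ on the slice. The linear form $\ell(D)-\ell(-D)$ is positive on the positive part of the slice, and it defines $g(S)$. That part is dense in the half-space $g(S)\cdot D>0$, which gives uniqueness.

Let $S_j\to S$ in $U_1$ and $g(S_j)\to g'$. As $W_+$ is open, $g'\cdot D\ge0$ whenever $(S,D)\in W_+$. So $g'=g(S)$, which proves continuity. Finally, the $\delta$ for which all $(S_i,D_i+\delta)$ are signed form an open dense set, and any small such $\delta$ works. ∎

*Lemma 4(a).* The first step is a case of the classical principle that separately rational functions are rational; cf. [17].

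Use coordinates along the $v_k$. Choose an open box $\Pi\subset U$ around $S^*$ with all $w_k\cdot g\ne0$ on $\Pi\cap U_1$. A grid meets $\Pi$ in a product of infinite sets. On this product, let $\xi$ be a component of $g/(w_1\cdot g)$. Along each coordinate line, $\xi$ is a ratio of affine functions with nonvanishing denominator.

We claim that $q\xi=p$ on the product, for polynomials $p$ and $q\ne0$. For $N=1$ this is immediate. For $N>1$, write the coordinates as $(y,t)$, fix three values $t_1,t_2,t_3$, and put $\xi_j(y)=\xi(y,t_j)$. By induction, $q\xi_j=p_j$ with a common $q(y)\ne0$.

If $p_1=p_2$, then $\xi(y,\cdot)$ is constant wherever $q(y)\ne0$, so $q\xi=p_1$. Otherwise, the cross-ratio identity, which also holds for constants, gives

$$(q\xi-p_1)(p_2-p_3)(t-t_3)(t_2-t_1)=(q\xi-p_3)(p_2-p_1)(t-t_1)(t_2-t_3).$$

This is a linear equation for $\xi$ with polynomial coefficients. The coefficient of $\xi$ is a nonzero polynomial, as is seen at $t=t_3$. The claim follows.

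Clear denominators in all components, and divide by their greatest common divisor. This gives $G\not\equiv0$ with $G\wedge g=0$ on a dense subset of $\Pi$. By continuity, $G\wedge g=0$ on $\Pi\cap U_1$. In particular, $w_k\cdot G\not\equiv0$ for every $k$.

Choose a new grid on which all $w_k\cdot G\ne0$. Let $O$ be the largest open subset of $U$ such that $G\wedge g=0$ on $O\cap U_1$. Take a grid point $S$ in the open set $O'=U\cap(O+\mathbb Rv_k)$.

The line $S+tv_k$ contains infinitely many grid points of $O$, and $w_k\cdot g\ne0$ at them. So (4) holds on this line. The polynomial $G(S_t)\wedge(g_0+tg_1)$ has infinitely many zeros and therefore vanishes. Thus $G\wedge g=0$ at $S$.

By density and continuity, $O'\subset O$. Any two points of $U$ are joined within $U$ by a polygonal path with sides along the $v_k$. Hence $O=U$. ∎

*Lemma 4(b).* Use coordinates $(y,t)$ with $t$ along $v$. By Gauss's lemma, the components $G_i$ are coprime in $\mathbb R(y)[t]$. So $\sum_i\alpha_iG_i=r(y)\ne0$ for some polynomials $\alpha_i$ and $r$.

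Put $H=g_0+tg_1$. On the line, $H_iG_j=H_jG_i$ for infinitely many $t$, and hence identically. Therefore $rH=(\sum_i\alpha_iH_i)\,G$. Since $H\not\equiv0$ has degree at most one, the assertion follows. ∎

*Lemma 5.* Any two grid points are joined by small steps along grid lines inside $U$. So $h$ is constant on the grid, and we may take $h=1$. Since the grid is dense and $W_+$ is open, $F=G(S)\cdot D\ge0$ on $W_+$.

The polynomial $F$ is affine in each coordinate. Its value at the center of a coordinate box is therefore the mean of its values at the vertices. A zero of $F$ in $W_+$ would force $F=0$ at all vertices of a small box, and then $F\equiv0$. So $F>0$ on $W_+$, and by oddness $F<0$ on $W_-$. ∎

## Appendix B. Polynomials that are affine on rank-one lines

We show that such a polynomial $F$ on symmetric $n\times n$ matrices is a linear combination of minors, constants included. This is known from the theory of null Lagrangians [16], and we include a proof for completeness.

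Each homogeneous part inherits the property, so let $F$ be homogeneous of degree $k\ge1$. Its polarization $\tilde F$ vanishes whenever two arguments equal the same matrix $uu^{\rm T}$. For an $n\times k$ matrix $Y$ with columns $u_j$, this gives

$$F(YY^{\rm T})=k!\,\tilde F(u_1u_1^{\rm T},\dots,u_ku_k^{\rm T}).\tag{7}$$

Under $Y\mapsto YM$, expression (7) is multiplied by $(\det M)^2$ when $M$ is orthogonal or diagonal. By the singular value decomposition, this holds for every $M$.

The first fundamental theorem for $SL_k$ [18] states that the polynomial invariants of the rows of $Y$ are generated by its $k\times k$ minors. Comparing degrees,

$$F(YY^{\rm T})=\sum c_{\mathcal I\mathcal J}\det Y_{\mathcal I}\det Y_{\mathcal J}=\sum c_{\mathcal I\mathcal J}\det(YY^{\rm T})_{\mathcal I\mathcal J}.$$

Apply (7) to the difference $F(\Sigma)-\sum c_{\mathcal I\mathcal J}\det\Sigma_{\mathcal I\mathcal J}$. Its polarization vanishes on all tuples of matrices $uu^{\rm T}$. These matrices span the symmetric ones, so the difference is zero. ∎
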